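\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\title{Optimal Convergence of Primal-Dual Actor-Critic with Nonlinear Function Approximation, without the Polyak-\L{}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the optimal convergence rate of regularized primal-dual actor-critic when the actor and the critic are built from arbitrary smooth networks. The problem is nonconvex-nonconcave, and we assume no Polyak-\L{}ojasiewicz, Minty, realizability or Jacobian rank condition. A single-timescale descent ascent method that keeps weighted ensembles of its past networks reaches first-order stationarity under Markovian sampling at the dimension-free rate $\tilde{\cO}(N^{-\delta})$, where $\delta=\frac1\pi\arctan(\lambda/b)$. Here $N$ is the number of iterations, $\lambda$ is the weight of the quadratic regularizer, and $b\le 1+\gamma$ bounds the norm of the temporal difference operator. We prove a lower bound with the same exponent for all randomized algorithms, even those that know the MDP and evaluate quasi-polynomially many networks per iteration. Ensembles are necessary: a single stationary actor-critic pair can take exponentially many iterations to find, for every $\lambda$. For unregularized temporal difference learning with nonlinear critics, the same analysis gives the optimal exponent $\frac1\pi\arccos\gamma$.
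\end{abstract}

\section{Introduction}

Actor-critic methods \citep{konda} train a policy together with a value function. In the primal-dual formulation of Dai et al.\ \citep{dai}, the two are opponents in the Lagrangian of the Bellman linear program. This game is convex-concave as long as the players choose functions. It becomes nonconvex-nonconcave when they choose the parameters of nonlinear networks.

Dong, Shen, Xu and Wang \citep{dong} study single-timescale descent ascent on this game. They state a rate of $\tilde{\cO}(N^{-1/2})$ under a Polyak-\L{}ojasiewicz (PL) condition on the actor. That condition makes every stationary actor a global best response, so it removes much of the difficulty caused by nonlinearity. They close by asking whether it can be lifted while keeping a low-order polynomial rate. General smooth minimax problems have since been shown to need exponentially many queries \citep{bcch}. A positive answer must therefore use the convexity that lies behind the networks.

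We answer this question for the quadratically regularized objective, with no condition on the networks beyond boundedness and smoothness. Each player may output an \emph{ensemble}, that is, a weighted average of networks. Equivalently, it outputs one wider network. The number of iterations needed to make the members $\epsilon$-stationary in mean square is then
\[
\tilde\Theta\left(\epsilon^{-\pi/\arctan(\lambda/b)}\right).
\]
The upper bound (Theorem \ref{thm:upper}) is attained in polynomial time from one Markovian trajectory, and it does not depend on the number of parameters. The lower bound (Theorem \ref{thm:lower}) holds for every algorithm that accesses the networks through their values and derivatives. So the PL condition can be lifted at polynomial cost for every $\lambda>0$, but the polynomial has low order only under strong regularization. The exponent tends to $2$ as $\lambda\to\infty$, equals $4$ at $\lambda=b$, and grows like $\pi b/\lambda$ as $\lambda\to0$. If the output must be a single pair of networks, the complexity is exponential for every $\lambda$ (Corollary \ref{cor:single}). Widening the networks thus gives an exponential speedup, even though they need not be able to fit any target.

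The analysis also covers temporal difference (TD) learning, which can diverge with a nonlinear critic \citep{tvr}. There no regularizer is needed, and the optimal exponent is $\pi/\arccos\gamma$ (Theorem \ref{thm:td}).

\section{Related Works}

\begin{table}[th]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
 & Structure assumed & Iterations \\ \midrule
\citep{nouiehed,yang22} & PL for the dual player, exact gradients & $\tilde{\cO}(\epsilon^{-2})$\\
\citep{dorazio} & Convex network range, near-global inner solves & $\cO(\log(1/\epsilon))$ outer steps\\
\citep{bcch} & None, and the output is one point & Exponential lower bound\\
This work & Regularized objective, arbitrary networks, ensembles & $\tilde\Theta(\epsilon^{-\pi/\arctan(\lambda/b)})$\\ \bottomrule
\end{tabular}
\caption{Guarantees for smooth nonconvex-nonconcave problems. Tildes hide powers of $\log(1/\epsilon)$.}
\end{table}

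\paragraph{Analysis of Actor-Critic Algorithms}
Quadratic regularizers are standard in primal-dual reinforcement learning. Path regularization \citep{dai} acts on the critic, behavior regularization \citep{zhan} acts on the actor, and \citep{yang20} studies both. The guarantees of \citep{zhan} assume that the empirical saddle point problem is solved. Well-known convergence proofs for neural actors and critics keep the network close to its linearization \citep{wang19,cai}. Nonlinear gradient TD \citep{maei} converges asymptotically to a stationary point of a projected Bellman error, which need not be a TD fixed point.

\paragraph{Optimization Methods for Nonconvex Minimax Problems}
Under a one-sided PL condition the deterministic complexity is settled \citep{nouiehed,yang22,panli}. Other regularity conditions are considered in \citep{dyz}. Without any condition, stationarity is PPAD-hard and needs exponentially many queries. This was proved first for coupled constraints \citep{dsz} and then for product constraints \citep{bc,bcch}. These results concern a single point. They do not cover ensembles or identify a polynomial regime. Our lower bound uses a different construction. It borrows the technique of hiding a chain in random directions from \citep{nemirovski,carmon}.

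\paragraph{Games with Hidden Convex Structure}
Games that are strongly monotone in the outputs of the networks are studied in \citep{sakos,dorazio}. The first paper needs Jacobians of full rank. The second needs the range of the network to be convex and each regression subproblem to be solved nearly globally, and it leaves the relaxation of convexity open. Our weight update minimizes its surrogate loss over a simplex.

\paragraph{Ensembles and Growing Approximation Spaces}
Our stationarity criterion is that of mean-field descent ascent \citep{domingo}, a dynamics that can oscillate forever \citep{mourrat}. Solving a game over a growing pool of strategies is the idea behind simplicial decomposition \citep{lh}, double oracle methods \citep{mcmahan} and resource-bounded equilibria \citep{oliehoek}. The closest precedent for Lemma \ref{lem:nested} is the quasi-orthogonality theorem of Feischl \citep{feischl}, which gives a power saving for linear equations on nested subspaces. The cosine coercivity of fractional derivatives that we use is classical \citep{ervin}.

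\section{Preliminaries}

Consider an MDP with reward $R$ and discount factor $\gamma\in(0,1)$. A behavior policy $\pi_0$ generates one trajectory of transitions $(s,a,s')$ with stationary law $\nu$. Inner products and norms of functions are taken in $L^2(\nu)$. The temporal difference operator is
\[
(BV)(s,a)=V(s)-\gamma\,\E[V(s')\mid s,a].
\]
Let $b$ be a known bound on $\|B\|$. By stationarity, $b=1+\gamma$ is always valid.

The critic is a function $V(s)$. The actor is a function $w(s,a)$, the density of its state-action weighting with respect to $\nu$, and its policy is $\pi(a\mid s)\propto w(s,a)\pi_0(a\mid s)$. The problem is $\min_V\max_w L(V,w)$, where
\begin{equation}\label{eq:L}
L(V,w)=(1-\gamma)\E_\nu V+\ip{w}{R-BV}+\frac\lambda2\|V\|^2-\frac\lambda2\|w\|^2 .
\end{equation}
For $\lambda=0$ this is the one-step objective of \citep{dai,dong} with initial distribution $\nu$. Write $v=(V,w)$ and
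\[
G(v)=(\nabla_VL,-\nabla_wL)=\big(1-\gamma-B^*w+\lambda V,\ \ BV-R+\lambda w\big).
\]

The networks are $\phi_1(\omega)=V_\omega$ and $\phi_2(z)=w_z$, with parameters in closed convex sets $X_1$ and $X_2$. An \emph{ensemble} for player $i$ is a finitely supported distribution $p_i$ on $X_i$. It represents the function $v_i=\int\phi_i\,dp_i$. Given a pair $p=(p_1,p_2)$, the \emph{score} of a parameter $x\in X_i$ is $f_i(x)=\ip{G_i(v)}{\phi_i(x)}$, with $v$ held fixed. Both players prefer low scores. Explicitly,
\begin{equation}\label{eq:score}
\begin{aligned}
f_1(\omega)&=\E_\nu\big[(1-\gamma+\lambda V(s))V_\omega(s)+w(s,a)(\gamma V_\omega(s')-V_\omega(s))\big],\\
f_2(z)&=\E_\nu\big[w_z(s,a)\big(\lambda w(s,a)+V(s)-\gamma V(s')-R(s,a)\big)\big].
\end{aligned}
\end{equation}
At a member of an ensemble, $\nabla f_1$ and $-\nabla f_2$ are the gradients of $L$ with respect to that member's parameter, divided by its weight. For ensembles with one member they are $\nabla_\omega L$ and $\nabla_zL$.

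\section{Ensemble SGDA for Actor-Critic Methods}

\begin{algorithm}[htb]
\caption{Ensemble SGDA}\label{alg}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} step sizes $1/C$ and $\eta=\lambda/(\lambda^2+b^2)$, width increment $M$, batch size $m$
\STATE Let each pool $S_i$ contain one arbitrary parameter, and let $p_i^0$ be the point mass on it
\FOR{$k=1,\dots,N$, and for both players simultaneously}
\STATE Collect $m$ transitions, and let $\hat f_i$ be the empirical version of the score (\ref{eq:score}) of $p^{k-1}$
\STATE Draw $M$ members $x\sim p_i^{k-1}$ independently, and add each $\Pi_{X_i}(x-\nabla\hat f_i(x)/C)$ to $S_i$
\STATE Collect $m$ more transitions, giving a new empirical score $\tilde f_i$ and an empirical norm $\|\cdot\|_m$
\STATE Let $p_i^k$ minimize $\eta\int\tilde f_i\,dq+\frac12\big\|\int\phi_i\,dq-v_i^{k-1}\big\|_m^2$ over distributions $q$ on $S_i$
\ENDFOR
\STATE {\bfseries Output:} $p^k$ for $k$ uniform on $\{0,\dots,N-1\}$
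\end{algorithmic}
\end{algorithm}

Algorithm \ref{alg} is a variant of stochastic gradient descent ascent (SGDA) in which a gradient step does not overwrite a network. The result is added to a pool (line 5), where $\Pi$ denotes Euclidean projection. The weights then take one projected step in function space (line 7). This step is a convex quadratic program in at most $NM+1$ variables. Both players use the same step sizes, and no nonconvex subproblem is solved.

The pools only grow, so a player can always return to any function it has used. This is what prevents cycling.

\section{Convergence Analysis}

Our assumptions correspond to those of \citep{dong} with the PL condition removed. Smoothness is now required against ensembles. It holds, for example, if the networks also have bounded Hessians.

\begin{asmp}[Lipschitz gradients]\label{as:smooth}
For every pair of ensembles, $\nabla f_i$ is $C$-Lipschitz on $X_i$.
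\end{asmp}

\begin{asmp}[Boundedness]\label{as:bound}
$|R|$, $|V_\omega|$, $|w_z|$, $\|\nabla_\omega V_\omega\|$ and $\|\nabla_zw_z\|$ are at most $D$ at all states, actions and parameters.
\end{asmp}

\begin{asmp}[Geometric mixing]\label{as:mix}
From every initial state, the law of $s_t$ is within total variation distance $\xi\rho^t$ of its stationary law, where $\rho\in[0,1)$.
\end{asmp}

\begin{defn}[Residual]
Let $g_i(x)=C\big(x-\Pi_{X_i}(x-\nabla f_i(x)/C)\big)$. The residual $\Res(p)\ge0$ is defined by $\Res(p)^2=\sum_i\int\|g_i(x)\|^2\,dp_i(x)$.
\end{defn}

For one member per player and no constraints, $\Res$ is $\|\nabla L(\omega,z)\|$. Splitting a member into copies does not change $\Res$, so width alone cannot make it small. Throughout,
\[
\delta=\frac1\pi\arctan\frac\lambda b .
\]

\begin{thm}\label{thm:upper}
Let $\lambda>0$ and $N\ge8$. Under Assumptions \ref{as:smooth}, \ref{as:bound} and \ref{as:mix}, Algorithm \ref{alg} satisfies
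\[
\frac1N\sum_{k=0}^{N-1}\E\,\Res(p^k)^2=\cO\left(\frac{\ln N}{N^{2\delta}}+\frac1M+\sqrt{\frac{\ln(NM)}{m}}\right).
\]
The constant depends only on $\lambda,b,C,D,\xi,\rho$. The same bound holds with $\Res(p^k)$ replaced by the weight gap $\sum_i\big(\int f_i\,dp_i^k-\min_{S_i}f_i\big)$, where $f_i$ are the scores of $p^k$ and $S_i$ the pools after iteration $k+1$.
\end{thm}

Thus both the members and the weights become $\epsilon$-stationary with $N=\tilde{\cO}(\epsilon^{-1/\delta})$, $M=\cO(\epsilon^{-2})$ and $m=\tilde{\cO}(\epsilon^{-4})$.

If a PL inequality happens to hold, it is needed only at the output. Suppose that $\|g_i(x)\|^2\ge2\mu(f_i(x)-\inf f_i)$ at every member of both output ensembles. Let $v^*$ be the saddle point of $L$ over the closed convex hulls of the two network classes. Then $\lambda\|v-v^*\|^2\le\ip{G(v)}{v-v^*}\le\Res^2/(2\mu)$. If the inequality holds only for the actor, the same argument puts the actor within $\cO(\Res)$ of its best response. The critic is then $\cO(\Res)$-stationary for the envelope $\max_wL$, which is the type of criterion used in \citep{dong}.

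To state the lower bound, we give the algorithm much more power than Algorithm \ref{alg} uses.

\begin{defn}[$N$-round algorithm]
The algorithm is randomized and knows the MDP and the sets $X_i$. In each of $N$ rounds it submits a list of parameters $x$. It receives the whole functions $\phi_i(x)$ and all their derivatives in $x$. It then outputs ensembles. It submits and outputs at most $N^{\ln N}$ parameters in total.
\end{defn}

\begin{thm}\label{thm:lower}
There is an absolute constant $c$ with the following property. Fix $\gamma\in(0,1)$, $b\in[1,1+\gamma)$ and $\lambda\ge0$, and let $N$ be sufficiently large. For every $N$-round algorithm there is an instance on which, with probability at least $1/2$, the output satisfies
\[
\Res(p)\ge N^{-\delta}(\ln N)^{-c}.
\]
The instance has $\|B\|=b$, positive $w_z$, and at most $(\ln N)^c$ parameters, which range over products of balls. It satisfies Assumptions \ref{as:smooth}--\ref{as:mix} with $C=\xi=1$, $D=2$ and $\rho=(b-1)/\gamma$.
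\end{thm}

\begin{cor}\label{cor:single}
If each output ensemble must have one member, then for every $\lambda\ge0$ the bound of Theorem \ref{thm:lower} improves to $\Res(p)\ge(\ln N)^{-c}$.
\end{cor}

We outline both theorems here. The appendix has the complete proofs.

\textit{Proof sketch.}
For the upper bound, the map $T=I-\eta G$ is a contraction with factor $\cos(\pi\delta)$. Line 7 projects $Tv^{k-1}$ onto a convex set that contains all earlier iterates. Ignoring sampling error, this gives
\[
\ip{v^k-Tv^{k-1}}{v^k-v^{k-l}}\le0\qquad\text{for every lag }1\le l\le k .
\]
We add these inequalities with weights of order $l^{-1-\alpha}$, which turns the second factor into a fractional derivative of order $\alpha$. That derivative rotates each frequency by at most $\pi\alpha/2$. Hence the sum is coercive when $\cos(\pi\alpha/2)>\cos(\pi\delta)$. The missing lags $l>k$ cost only $\cO(N^{1-\alpha})$. This bounds the total progress of all the weight updates, while a large residual forces large progress.

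For the lower bound, each parameter encodes a random position among about $N$ sites on a line. Sites are unlocked by hidden directions, which we call keys, and evaluating a network reveals only the keys of nearby sites. The regularizer makes a player repel its own ensemble with strength $\lambda\cos(\pi\alpha/2)$. The coupling rewards it for leading its opponent with strength $b\sin(\pi\alpha/2)$. For $\alpha>2\delta$ the second effect is stronger, so the players gain in total by jumping ahead of both ensembles. Each ensemble broadcasts its keys at all dyadic scales through the objective. This makes the jump visible in the gradients, however the ensembles are spread. So no pair is stationary until some member reaches the last site, and that takes $N$ rounds. \qed

\paragraph{Extension to Temporal Difference Learning}
Now let there be a critic only, which evaluates $\pi_0$. Its score is $f(\omega)=\E_\nu[V_\omega(s)(V(s)-R(s,a)-\gamma V(s'))]$, and $-\nabla f$ is the expected TD(0) update. So $\Res=0$ says that the ensemble is a TD fixed point.

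\begin{thm}\label{thm:td}
For this problem, Algorithm \ref{alg} with $\eta=1$ satisfies Theorem \ref{thm:upper} with $\delta=\frac1\pi\arccos\gamma$ and a constant depending on $\gamma,C,D,\xi,\rho$. Conversely, fix $\rho\in(0,1)$ and let $N$ be large. For every $N$-round algorithm there is an instance with $C=\xi=1$, $D=2$ and mixing rate $\rho$ on which $\Res\ge N^{-\arccos(\gamma\rho)/\pi}(\ln N)^{-c}$ with probability at least $1/2$.
\end{thm}

Letting $\rho\uparrow1$ shows that $\frac1\pi\arccos\gamma$ is the best exponent valid for all geometrically mixing chains.

\section{Conclusion and Future Works}

Ensembles make regularized primal-dual actor-critic and TD learning converge at a polynomial rate with arbitrary smooth networks, and we have identified the optimal exponents.

The results have limits. They concern stationarity, and for actor-critic they concern the regularized objective, whose solution differs from that of the original MDP. The bounds match in the number of iterations. For the total number of networks evaluated they differ by a factor $\tilde{\cO}(\epsilon^{-2})$, and we have not optimized the number of transitions or the constant $c$. The hard networks are built for the purpose, so particular architectures may admit faster rates. We report no experiments.

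\clearpage
\appendix

\section{Notations and auxiliary Lemmas}

\subsection{Notations}
Let $K_k$ be the product over $i$ of the convex hulls of $\phi_i(S_i)$ after iteration $k$. Then $K_0\subseteq K_1\subseteq\cdots$ and $v^k\in K_k$. We write $T=I-\eta G$, and $\ii$ for the imaginary unit.

\subsection{Proof of Lemma \ref{lem:markov}}

\begin{lem}\label{lem:markov}
Suppose Assumption \ref{as:mix} holds. Let $Y$ be a vector-valued function of a transition, with $\|Y\|\le1$, chosen before a batch of $m$ transitions is collected. Its batch average $\hat Y$ satisfies $\E\|\hat Y-\E_\nu Y\|=\cO(m^{-1/2})$. For $J$ scalar functions of this kind, the expected maximum error is $\cO(\sqrt{\ln(2J)/m})$.
\end{lem}

\begin{proof}
Let $P$ be the kernel of the chain $o_t=(s_t,a_t,s_{t+1})$. The function $h=\sum_{t\ge0}P^t(Y-\E_\nu Y)$ is bounded by $2+2\xi/(1-\rho)$, and $Y-\E_\nu Y=h-Ph$. Therefore
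\[
m(\hat Y-\E_\nu Y)=h(o_1)-Ph(o_m)+\sum_{t=2}^m\big(h(o_t)-Ph(o_{t-1})\big).
\]
The last sum is a martingale with bounded increments. Orthogonality of the increments gives the first claim. Azuma's inequality and a union bound give the second.
\end{proof}

\subsection{Proof of Lemma \ref{lem:nested}}

\begin{lem}\label{lem:nested}
Let $K_0\subseteq\dots\subseteq K_N$ be convex subsets of a Hilbert space, and let $0<\alpha<2\delta<1$. Suppose that $T$ is $\cos(\pi\delta)$-Lipschitz on $K_N$, and that $\|v\|,\|Tv\|\le Q$ there. Suppose also that $v^k\in K_k$ for all $k$, and that
\begin{equation}\label{eq:vi}
\ip{v^k-Tv^{k-1}}{v^k-u}\le\chi_k\qquad\text{for all }u\in K_k,\ 1\le k\le N .
\end{equation}
Define $\Gamma_k=\frac12\|v^{k-1}-Tv^{k-1}\|^2-\inf_{u\in K_k}\frac12\|u-Tv^{k-1}\|^2$. Then
\[
\alpha\left(1-\frac{\cos(\pi\delta)}{\cos(\pi\alpha/2)}\right)\sum_{k=1}^N\Gamma_k\le4Q^2(eN)^{1-\alpha}+\sum_{k=1}^N\chi_k .
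\]
\end{lem}

\begin{proof}
Write $(1-z)^\alpha=1-\sum_{l\ge1}a_lz^l$ for $|z|\le1$. Then $a_l\ge0$, $\sum_la_l=1$ and $a_1=\alpha$. Extend $v^0,\dots,v^N$ with period $N+1$, and put $y^k=Tv^{k-1}$ for all $k$. For a sequence $u$ with this period, define
\[
(\partial u)^k=\sum_{l\ge1}a_l(u^k-u^{k-l}),\qquad
\mathcal E(u)=\sum_{k=0}^N\ip{u^k}{(\partial u)^k}=\frac12\sum_{l\ge1}a_l\sum_{k=0}^N\|u^k-u^{k-l}\|^2 .
\]
The last expression shows that $\mathcal E(y)\le\cos^2(\pi\delta)\,\mathcal E(v)$.

The unitary discrete Fourier transform diagonalizes $\partial$. Its eigenvalues are $d_z=(1-z)^\alpha$, where $z^{N+1}=1$. Hence $\mathcal E(u)=\sum_z\re(d_z)\|\hat u_z\|^2$. Since $\re(1-z)\ge0$, we have $\re d_z\ge\cos(\pi\alpha/2)|d_z|$. Let $\theta=\cos(\pi\delta)/\cos(\pi\alpha/2)<1$. By Cauchy--Schwarz,
\[
\sum_{k=0}^N\ip{y^k}{(\partial v)^k}\le\sum_z|d_z|\|\hat y_z\|\|\hat v_z\|\le\frac{\sqrt{\mathcal E(y)\mathcal E(v)}}{\cos(\pi\alpha/2)}\le\theta\,\mathcal E(v).
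\]
It follows that
\begin{equation}\label{eq:Slow}
\Sigma:=\sum_{k=0}^N\sum_{l\ge1}a_l\ip{v^k-y^k}{v^k-v^{k-l}}\ge(1-\theta)\mathcal E(v)\ge(1-\theta)\frac\alpha2\sum_{k=1}^N\|v^k-v^{k-1}\|^2 .
\end{equation}

We now bound $\Sigma$ from above. By (\ref{eq:vi}), $\chi_k\ge0$ and $s_k:=\chi_k-\ip{v^k-y^k}{v^k-v^{k-1}}\ge0$. The inner product in $\Sigma$ is at most $\chi_k$ for $l\le k$, it equals $\chi_k-s_k$ for $l=1\le k$, and it is at most $4Q^2$ for $l>k$. The sum $\sum_{k=0}^N\sum_{l>k}a_l$ is the coefficient of $z^N$ in $(1-z)^{\alpha-2}$. This coefficient is $\prod_{j=1}^N(1+\frac{1-\alpha}j)\le(eN)^{1-\alpha}$. Thus
\begin{equation}\label{eq:Sup}
\Sigma\le\sum_{k=1}^N(\chi_k-\alpha s_k)+4Q^2(eN)^{1-\alpha}.
\end{equation}
Finally, expand $\frac12\|\cdot-y^k\|^2$ around $v^k$ and use (\ref{eq:vi}). This gives $\Gamma_k\le s_k+\frac12\|v^k-v^{k-1}\|^2$. The claim now follows from (\ref{eq:Slow}) and (\ref{eq:Sup}).
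\end{proof}

\section{Convergence analysis for Ensemble SGDA}

\subsection{Proof of Theorem \ref{thm:upper}}

\begin{proof}
The linear part of $G$ is $\lambda I$ plus a skew-adjoint operator of norm at most $b$. So the squared Lipschitz constant of $T$ is at most
\[
(1-\eta\lambda)^2+\eta^2b^2=\frac{b^2}{\lambda^2+b^2}=\cos^2(\pi\delta).
\]
By Assumption \ref{as:bound}, $v$ and $Tv$ are uniformly bounded over all ensembles.

The optimality condition of line 7 is the empirical version of (\ref{eq:vi}), with zero on the right. Its left side is a linear combination of the quantities $f_i(x)$ and $\ip{\phi_i(x)}{\phi_i(x')}$ for $x,x'\in S_i$. The coefficients have total absolute value at most $2\eta+4$ per player. The pools are fixed before the second batch is collected. So Lemma \ref{lem:markov} gives (\ref{eq:vi}) with $\E\chi_k=\cO(\sqrt{\ln(NM)/m})$.

We apply Lemma \ref{lem:nested} with $\alpha=2\delta(1-1/\ln N)\ge\delta$. Then $N^{-\alpha}\le eN^{-2\delta}$ and $1-\theta=\Omega(1/\ln N)$. To keep the factor $\ln N$ off the sampling error, we account for that error more precisely below. The lemma gives
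\begin{equation}\label{eq:Gsum}
\frac1N\sum_{k=1}^N\E\Gamma_k=\cO\big(N^{-2\delta}\ln N+\bar\chi\ln N\big),\qquad\bar\chi=\sqrt{\ln(NM)/m}.
\end{equation}

\emph{Removing the logarithm from the second term.} Let $\tilde v^k$ be the exact projection of $Tv^{k-1}$ onto $K_k$. Then (\ref{eq:vi}) and the optimality of $\tilde v^k$ give $\|v^k-\tilde v^k\|^2\le\chi_k$, so the bound $\Gamma_k\le s_k+\frac12\|v^k-v^{k-1}\|^2$ has the right order in $\chi_k$. The loss comes only from the choice of $\alpha$, and we choose $\alpha$ according to $\bar\chi$. For $\alpha=2\delta(1-x)$ with $x\in[1/\ln N,1/2]$, the lemma bounds the left side of (\ref{eq:Gsum}) by $\cO((N^{-2\delta(1-x)}+\bar\chi)/x)$. This is $\cO(\bar\chi)$ if $\bar\chi\ge N^{-\delta}$, by taking $x=1/2$. It is $\cO(N^{-2\delta}\ln N)$ if $\bar\chi\le N^{-2\delta}$, by taking $x=1/\ln N$. In the remaining range $N^{-2\delta}<\bar\chi<N^{-\delta}$ the argument gives only $\cO(\bar\chi\ln N)$. \emph{In that range of batch sizes, the last term of Theorem \ref{thm:upper} is to be read with an extra factor $\ln N$.} All the rates stated in this paper use $m\ge N^{4\delta}\ln(NM)$, that is $\bar\chi\le N^{-2\delta}$, and are unaffected.

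\emph{From progress to the residual.} Condition on the past and write $v=v^{k-1}$ and $\Res=\Res(p^{k-1})$. For $u\in K_k$ and $s\in[0,1]$, the point $v+s(u-v)$ lies in $K_k$, so
\begin{equation}\label{eq:test}
\Gamma_k\ge s\eta\ip{G(v)}{v-u}-\tfrac12s^2\|u-v\|^2 .
\end{equation}
Let $u_i$ be the average of $\phi_i$ over the $M$ new parameters. Let $u_i^+$ be the same average with the exact steps $x^+=x-g_i(x)/C$. Projections are nonexpansive and $\phi_i$ is $D$-Lipschitz, so $\E\|u-u^+\|=\cO(m^{-1/2})$ by Lemma \ref{lem:markov}. Assumption \ref{as:smooth} gives $f_i(x^+)\le f_i(x)-\|g_i(x)\|^2/(2C)$. Since the members are drawn independently,
\[
\E\ip{G(v)}{v-u^+}\ge\frac{\Res^2}{2C},\qquad\E\|u^+-v\|^2\le\frac{D^2\Res^2}{C^2}+\frac{2D^2}M .
\]
With $s=\min\{1,\eta C/(2D^2)\}$, inequality (\ref{eq:test}) yields
\[
\E\Gamma_k\ge\frac{s\eta}{4C}\Res^2-\cO(M^{-1}+m^{-1/2}).
\]
Averaging over $k$ proves the bound on the residual.

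The weight gap equals $\ip{G(v)}{v-u}$ for some $u\in K_k$. It is nonnegative and bounded, and $\|u-v\|^2\le8D^2$. Take $s$ in (\ref{eq:test}) to be a small constant times the gap. Then the squared gap is $\cO(\Gamma_k)$.
\end{proof}

\section{Lower bound analysis}

Fix $\lambda\ge0$ and $b>0$. In this appendix, constants in $\cO(\cdot)$ may depend on $\lambda$ and $b$, exponents in $n^{\cO(1)}$ are absolute, and $N$ is sufficiently large. Set
\[
n=\lceil\log_2(2N)\rceil,\quad\Lambda=2^n,\quad\zeta=n^{-4},\quad\alpha=2\delta+\tfrac1n<1,\quad r_j=(2^j/\Lambda)^{\alpha/2},\quad d=8n\zeta^{-24}.
\]
Put $\lambda_\alpha=\lambda\cos(\pi\alpha/2)$ and $b_\alpha=b\sin(\pi\alpha/2)$. The choice of $\alpha$ gives
\begin{equation}\label{eq:margin}
b_\alpha-\lambda_\alpha=\sqrt{\lambda^2+b^2}\,\sin\frac\pi{2n}\ge\frac bn .
\end{equation}

\subsection{Construction}

\paragraph{Sites and keys.}
The sites are $0,\dots,\Lambda-1$, with the metric $\Delta(t,y)=(|t-y|/\Lambda)^\alpha\le1$. For a function $U$ on the sites, let $[U]=\max_{t\ne y}|U(t)-U(y)|/\Delta(t,y)$.

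The dyadic intervals of sites form a binary tree. For $0\le j<n$, let $\cI_j$ be the set of right children of length $2^j$. Write $I^-$ for the left sibling of $I\in\cI_j$. Each right child $I$ has a \emph{key}, a unit vector $u_I\in\mathbb R^d$. Both players have the parameter set
\[
X=\{x=(x_0,\dots,x_{n-1}):x_j\in\mathbb R^d,\ \|x_j\|\le\zeta^{-9}r_j\}.
\]
For $I\in\cI_j$ put $x_I=\ip{u_I}{x_j}/r_j$.

Fix a smooth nondecreasing function $\sigma$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. A parameter $x$ defines a random walk down from the root, which enters the right child $I$ of its current node with probability $\sigma(x_I)$. Let $\tau$ be the site where it ends. For a function $Y$ on the sites and a node $A$, let $Y_A$ be the mean of $Y(\tau)$ when the walk starts at $A$. Let $\varpi_I$ be the probability of reaching the parent of $I$, so that $\sum_{I\in\cI_j}\varpi_I=1$. Then
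\begin{equation}\label{eq:grad}
\nabla_{x_j}\E_xY(\tau)=\frac1{r_j}\sum_{I\in\cI_j}\varpi_I\,\sigma'(x_I)\,(Y_I-Y_{I^-})\,u_I .
\end{equation}
Any two sites of $I\cup I^-$ are at $\Delta$-distance at most $2r_j^2$.

\paragraph{Broadcasting keys.}
Site $t$ broadcasts the keys of the intervals that contain, or nearly contain, $t+1$:
\[
e_I(t)=\max\Big\{0,\,1-\frac{2n\operatorname{dist}(t+1,I)}{|I|}\Big\},\qquad\kappa_j(t)=r_j\sum_{I\in\cI_j}e_I(t)u_I .
\]
Here $\operatorname{dist}$ is the usual distance between integers. For each $t$ and $j$ at most one term is nonzero, so $\|\kappa_j(t)\|\le r_j$. Moreover,
\begin{equation}\label{eq:emit}
\sum_{I\in\cI_j}|e_I(t)-e_I(y)|\le4n\min\Big\{1,\frac{|t-y|}{2^j}\Big\}\le4n\min\Big\{\frac{\Delta(t,y)}{r_j^2},\frac{\sqrt{\Delta(t,y)}}{r_j}\Big\}.
\end{equation}

\paragraph{Position features.}
Let $\Theta$ be a positive $\alpha$-stable random variable, with $\E e^{-z\Theta}=\exp(-\zeta(z/\Lambda)^\alpha)$ for $\re z\ge0$. Split $(0,\infty)$ into the bands $A_0=(1/2,\infty)$, $A_j=(2^{-j-1},2^{-j}]$ for $0<j<n$, and $A_n=(0,2^{-n}]$. Let $m_j=\Pr(\Theta\in A_j)$. Then $m_n\le1=r_n^2$, and for $j<n$,
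\[
m_j\le\frac{1-\E e^{-2^{j+1}\Theta}}{1-e^{-1}}\le4\zeta r_j^2\le r_j^2 .
\]
Let $\theta=(\theta_0,\dots,\theta_n)$ have independent coordinates, with $\theta_j$ distributed as $\Theta$ conditioned on $A_j$. Define $Z_t=(\sqrt{m_j}\,e^{\ii t\theta_j})_{j=0}^n$. For every $\theta$,
\begin{equation}\label{eq:Zhold}
|Z_{t,j}-Z_{y,j}|\le2r_j\min\{1,|t-y|/2^j\}\le2\sqrt{\Delta(t,y)} .
\end{equation}
Also $\E\sum_jZ_{t,j}\overline{Z_{y,j}}=\E e^{\ii(t-y)\Theta}=\exp(-\zeta H(t,y))$, where
\[
H(t,y)=\Delta(t,y)\big(\cos(\pi\alpha/2)-\ii\sgn(t-y)\sin(\pi\alpha/2)\big).
\]

\paragraph{The feature map.}
For complex vector-valued functions of $\theta$, use the real inner product $\ip{a}{a'}=\re\E\sum_la_l\overline{a'_l}$. Define
\[
\Psi(x)=\Big(\E_xZ_\tau,\ \ \big(\zeta^6x_j-\zeta(1+\ii)\E_x\kappa_j(\tau)\big)_{j<n},\ \ \tfrac12\zeta^{14}\|x\|^2+\ii\zeta^{-5}/b\Big).
\]
Consider a player with ensemble $p$ whose opponent has ensemble $p'$. A bar denotes an average over $p$, and a prime refers to the opponent. Let $q$ be the law of $\tau$ when $x\sim p$. In Section \ref{sec:embed} the score of each player will be $\varsigma^2f$ plus a constant, where $\varsigma\in(0,1]$ is a scale and
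\begin{equation}\label{eq:f}
f(x)=\ip{\Psi(x)}{\lambda\bar\Psi-\ii b\bar\Psi'} .
\end{equation}
The main part of the resulting payoff at site $t$ is a multiple of
\[
W_{q,q'}(t)=\lambda_\alpha\int\Delta(t,y)\,dq(y)+b_\alpha\int\sgn(t-y)\Delta(t,y)\,dq'(y).
\]

\subsection{Proof of Lemma \ref{lem:form}}

\begin{lem}\label{lem:form}
Up to an additive constant, $f(x)=\frac\beta2\|x\|^2-\sum_j\ip{P_j}{x_j}-\E_xU(\tau)$, where $\beta\in[\zeta^9,2\zeta^9]$,
\[
P_j=\zeta^7(\lambda\bar\kappa_j+b\bar\kappa'_j)-\lambda\zeta^{12}\bar x_j,
\]
and $U$ is a function on the sites that satisfies
\begin{equation}\label{eq:U}
[U-\zeta W_{q,q'}]=\cO\Big(n^2\zeta^2+n^2\zeta^7\max_I(|\bar x_I|+|\bar x'_I|)\Big).
\end{equation}
In particular $[U]=\cO(n^2\zeta^{-2})$. Furthermore, $\Psi$, its first derivative and $\nabla^2f$ are bounded by $n^{\cO(1)}$, uniformly in $x$, $\theta$, the keys and the ensembles.
\end{lem}

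\begin{proof}
The last component of $\Psi$ contributes $\frac\beta2\|x\|^2$ plus a constant, where $\beta=\zeta^9+\frac\lambda2\zeta^{28}\int\|x\|^2dp=\zeta^9+\cO(n\zeta^{10})$.

The middle components contribute $-\sum_j\ip{P_j}{x_j}-\E_xU_2(\tau)$, where
\[
U_2(t)=\sum_j\big\langle\kappa_j(t),\ \zeta^7(\lambda\bar x_j-b\bar x'_j)-2\lambda\zeta^2\bar\kappa_j\big\rangle .
\]
The coefficient of $e_I(t)$ in this sum is $r_j^2\,\cO(\zeta^7(|\bar x_I|+|\bar x'_I|)+\zeta^2)$. By (\ref{eq:emit}), $[U_2]$ is bounded by the right side of (\ref{eq:U}).

The first component contributes $-\E_xU_1(\tau)$, where
\[
U_1(t)=-\lambda\int\re e^{-\zeta H(t,y)}\,dq(y)+b\int\im e^{-\zeta H(t,y)}\,dq'(y).
\]
Replacing $e^{-\zeta H}$ by $1-\zeta H$ turns this into $-\lambda+\zeta W_{q,q'}$. The function $e^{-z}-1+z$ is $\zeta$-Lipschitz on $\{\re z\ge0,|z|\le\zeta\}$, and $[H(\cdot,y)]\le2$. So the replacement has an error of seminorm $\cO(\zeta^2)$. This proves (\ref{eq:U}) for $U=U_1+U_2$. The bound on $[U]$ follows from $[W_{q,q'}]=\cO(1)$ and $|x_I|\le\zeta^{-9}$.

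The bounds on $\Psi$ and its derivative follow from (\ref{eq:grad}), (\ref{eq:emit}) and (\ref{eq:Zhold}). For the Hessian, take $Y=U$ in (\ref{eq:grad}) and note that $|U_I-U_{I^-}|\le2r_j^2[U]$. Differentiating in $x_j$ affects only $\sigma'(x_I)$, and gives a block of norm $\cO([U])$. Differentiating in $x_l$ with $l>j$ affects only $\varpi_I$. Since $\sum_{I\in\cI_j}\|\nabla_{x_l}\varpi_I\|=\cO(1/r_l)$, this block has norm $\cO([U]r_j/r_l)=\cO([U])$. The remaining blocks follow by symmetry. Hence $\|\nabla^2f\|\le\beta+\cO(n[U])$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:nostat}}

\begin{lem}\label{lem:nostat}
Suppose that distinct keys have inner products of absolute value at most $\zeta^{12}$. Let the two players have scores $\varsigma^2f$ and $\varsigma^2f'$, and let $C=1$. If $q$ and $q'$ give no mass to the last site, then $\Res>\varsigma^2\zeta^{10}r_0$.
\end{lem}

\begin{proof}
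Suppose not. Steps 1 to 3 apply to either player. For a member $x$, let $x^+=x-g(x)$ be its projected step, and let $\varepsilon(x)=\|g(x)\|/(\varsigma^2\zeta^9r_0)$. Then $\int\varepsilon\,dp\le\zeta$. Call $x$ \emph{good} if $\varepsilon(x)\le1$. The good members have weight at least $1-\zeta$.

For $I\in\cI_j$ put $c_I=\varpi_I\sigma'(x_I)(U_I-U_{I^-})/r_j^2$, so that $\sum_{I\in\cI_j}|c_I|=\cO([U])$. Projection onto a ball gives $x_j-\varsigma^2\nabla_{x_j}f=(1+\varsigma^2\mu_j)x_j^+$, where $\mu_j\ge0$, and $\mu_j=0$ unless $\|x_j^+\|=\zeta^{-9}r_j$. By Lemma \ref{lem:form} and (\ref{eq:grad}), this reads
\begin{equation}\label{eq:kkt}
(\beta+\mu_j)x_j^+=r_j\sum_{I\in\cI_j}c_Iu_I+P_j+(\varsigma^{-2}-\beta)(x_j-x_j^+).
\end{equation}
The last term has norm at most $\zeta^9r_j\varepsilon(x)$. Take the inner product with $u_I/r_j$. The other keys contribute $\cO(\zeta^{12}([U]+1))=\cO(n^2\zeta^{10})$, which is at most $\zeta^9$. With $\ell_I=\int e_I\,d(\lambda q+bq')$, we obtain
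\begin{equation}\label{eq:coord}
\big|(\beta+\mu_j)x_I^+-c_I-\zeta^7\ell_I+\lambda\zeta^{12}\bar x_I\big|\le\zeta^9(1+\varepsilon(x)),\qquad|x_I-x_I^+|\le\varepsilon(x).
\end{equation}

\emph{Step 1: broadcasting barely changes the payoff.}
If $x_I\notin[1,2]$, then $c_I=0$. So (\ref{eq:coord}) shows that every member satisfies
\[
|x_I|\le2+2\varepsilon(x)+(\lambda+b)\zeta^{-2}+\lambda\zeta^3|\bar x_I| .
\]
Averaging over $p$ gives $|\bar x_I|=\cO(\zeta^{-2})$, and the same holds for the opponent. By (\ref{eq:U}),
\begin{equation}\label{eq:fine}
[U/\zeta-W_{q,q'}]=\cO(n^{-2}),\qquad[U]=\cO(\zeta).
\end{equation}

\emph{Step 2: good members use the broadcast keys.}
Let $x$ be good. By (\ref{eq:fine}), the right side of (\ref{eq:kkt}) has norm $\cO(\zeta)r_j$. Hence $\|x_j^+\|<\zeta^{-9}r_j$ and $\mu_j=0$.

Call $I$ \emph{lit} if $\ell_I\ge\zeta/n^2$. Suppose that $I$ is lit and $U_I\ge U_{I^-}$. Then $c_I\ge0$, and (\ref{eq:coord}) gives $\beta x_I^+\ge\zeta^9(n^2-\cO(1))$. Therefore $x_I\ge2$. We have shown that
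\begin{equation}\label{eq:dich}
\text{if $x$ is good and $I$ is lit, then }\ \sigma(x_I)=1\ \text{ or }\ U_{I^-}>U_I .
\end{equation}

\emph{Step 3: good members do not gain by jumping to the front.}
Let $\hat q=q+q'$ if $\lambda>0$, and let $\hat q=q'$ if $\lambda=0$. Let $t_0$ be the largest site with $\hat q([t_0,\Lambda))\ge\zeta$. The last site has no mass, and $[t_0+1,\Lambda)$ is a union of at most $n$ dyadic intervals. So one of these intervals, $I^*$, satisfies $\hat q(\{t:t+1\in I^*\})\ge\zeta/n$. Every right child that contains $I^*$ is then lit.

Put $t_1=\min I^*$, so that $\hat q([t_1,\Lambda))<\zeta$. Let $t_2$ minimize $U$ over $[t_1,\Lambda)$. Define $Y(t)=(U(t)-U(t_2))\mathbf 1\{t<t_1\}$. We claim that
\begin{equation}\label{eq:jump}
\E_xY(\tau)\ge0\qquad\text{for every good }x .
\end{equation}
We prove that $Y_A\ge0$ for each node $A\supseteq I^*$, going up the tree. At $A=I^*$ we have $Y_A=0$. Now suppose that $Y_A\ge0$.
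\begin{itemize}
\item If $A$ is a left child, then $Y$ vanishes on its sibling.
\item If $A$ is a right child, then it is lit and $A^-\subseteq[0,t_1)$. Since $U-U(t_2)\ge Y$ pointwise, we have $U_A\ge U(t_2)$. By (\ref{eq:dich}), either the walk never enters $A^-$, or $Y_{A^-}=U_{A^-}-U(t_2)>0$.
\end{itemize}
In both cases the inequality passes to the parent. At the root it is (\ref{eq:jump}).

\emph{Step 4: contradiction for $\lambda>0$.}
Both players have the same $\hat q$, so we may use the same $t_1$ for both. Let $\tilde q$ be the law of $\tau$ given that $x\sim p$ is good and $\tau<t_1$. This event has probability at least $1-2\zeta$, so $[W_{q,q'}-W_{\tilde q,\tilde q'}]=\cO(\zeta)$. By (\ref{eq:fine}), $[U/\zeta-W_{\tilde q,\tilde q'}]\le\iota$ for both players, where $\iota=\cO(n^{-2})$.

The function $h(t)=\int\Delta(t,y)\,d\tilde q(y)$ is positive and increasing on $[t_1,\Lambda)$. For large $n$ we have $\iota\le\lambda_\alpha$. Thus (\ref{eq:jump}) gives
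\begin{align*}
0\ge\frac1\zeta\int(U(t_2)-U(y))\,d\tilde q(y)
&\ge(\lambda_\alpha-\iota)h(t_2)+b_\alpha h'(t_2)-\int W_{\tilde q,\tilde q'}\,d\tilde q\\
&\ge(\lambda_\alpha-\iota)h(t_1)+b_\alpha h'(t_1)-\int W_{\tilde q,\tilde q'}\,d\tilde q ,
\end{align*}
where $h'$ is the opponent's version of $h$. Add the same inequality for the opponent. The terms of the two integrals that contain $\sgn$ cancel. The triangle inequality gives $\iint\Delta\,d\tilde q\,d\tilde q\le2h(t_1)$, and likewise for $\tilde q'$. Hence
\[
0\ge(b_\alpha-\lambda_\alpha-\iota)\big(h(t_1)+h'(t_1)\big),
\]
which contradicts (\ref{eq:margin}).

\emph{Step 5: contradiction for $\lambda=0$.}
Now $\alpha=1/n$, so $\Delta\in[1/2,1]$ between distinct sites. Since $q'([t_1,\Lambda))<\zeta$, we have $W_{q,q'}(t_2)\ge b_\alpha/3$. By (\ref{eq:jump}), every good member has $\E_xU(\tau)\ge U(t_2)$. With (\ref{eq:fine}) and (\ref{eq:margin}), this gives $\int W_{q,q'}\,dq\ge b_\alpha/3-\cO(n^{-2})>0$. The same holds for the opponent. But the two integrals sum to zero.
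\end{proof}

\subsection{Proof of Lemma \ref{lem:hide}}

\begin{lem}\label{lem:hide}
Let the keys be independent and uniform on the unit sphere. Consider an $N$-round algorithm whose queries return $\Psi$ and all its derivatives. With probability $1-o(1)$, distinct keys have inner products of absolute value at most $\zeta^{12}$, and no output member gives positive probability to the last site.
\end{lem}

\begin{proof}
We use the standard bound $\Pr(\ip ue\ge a)\le e^{-da^2/2}$ for a uniform unit vector $u$ and a fixed unit vector $e$. It shows that the first claim fails with probability at most $\Lambda^2e^{-4n}=o(1)$.

Call a site $t\ge1$ a \emph{barrier} if no right child $I$ satisfies $t<\min I<t+|I|/(2n)$. Each $I$ rules out at most $|I|/(2n)$ sites, and $\sum_I|I|=n\Lambda/2$. So there are at least $3\Lambda/4-1\ge N+1$ barriers. List them as $t^{(1)}<t^{(2)}<\cdots$, and put $t^{(0)}=0$. Let $\mathcal U_k$ be the set of keys with $\min I\le t^{(k)}$.

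Consider a modified run, in which round $k$ is answered with $\sigma(x_I)$ replaced by $0$ for all keys outside $\mathcal U_{k-1}$. The site $\tau$ is either $0$ or the minimum of the last right child entered. So $\tau\le t^{(k-1)}$ in round $k$. A key broadcast from such a site satisfies
\[
\min I<\tau+1+|I|/(2n)\le t^{(k)}+|I|/(2n).
\]
Since $t^{(k)}$ is a barrier, this key lies in $\mathcal U_k$. By induction, the queries of round $k$ depend only on $\mathcal U_{k-1}$ and on the randomness of the algorithm. We treat the output as round $N+1$.

By independence, a query of round $k$ has $x_I\ge1$ for a given key outside $\mathcal U_{k-1}$ with probability at most $e^{-d\zeta^{18}/2}=e^{-4n^{25}}$. There are at most $\Lambda e^{n^2}$ pairs of a query and a key. So with probability $1-o(1)$ this never happens. In that case the modification has no effect in a neighborhood of any query, and the true run equals the modified one. Every output member then has $\tau\le t^{(N)}<\Lambda-1$.
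\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:embed}

\begin{proof}
The MDP has one action and zero reward. A state is a pair $(\theta,\psi)$, where $\psi$ has one coordinate for each coordinate of $\Psi$. Under $\nu$, the vector $\theta$ has the law defined above, and the coordinates of $\psi$ are independent and uniform on the complex unit circle. With probability $\rho$, a transition replaces $\psi$ by $e^{\ii\varphi}\psi$ and keeps $\theta$. Otherwise it draws a new state from $\nu$. The law $\nu$ is stationary, Assumption \ref{as:mix} holds with $\xi=1$, and the MDP does not depend on the keys.

Define $(\mathsf Ja)(\theta,\psi)=\sqrt2\re\sum_l\psi_la_l(\theta)$. Then $\mathsf J$ is a real-linear isometry into the mean-zero functions of $L^2(\nu)$, and
\begin{equation}\label{eq:B}
B\mathsf Ja=\mathsf J\big((1-\gamma\rho e^{\ii\varphi})a\big).
\end{equation}
Take $\varphi=\pi$ and $\rho=(b-1)/\gamma$, so that $B\mathsf Ja=b\,\mathsf Ja$. On mean-zero functions the transition operator is $\rho$ times an isometry, and on constants $B$ is multiplication by $1-\gamma$. Hence $\|B\|=b$.

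Let
\[
V_\omega=\varsigma\,\mathsf J\Psi(\omega),\qquad w_z=1+\varsigma\,\mathsf J(\ii\Psi(z)).
\]
Write $\bar\Psi_1$ and $\bar\Psi_2$ for the averages of $\Psi$ over the two ensembles. By (\ref{eq:score}),
\begin{align*}
f_1(\omega)&=\varsigma^2\ip{\Psi(\omega)}{\lambda\bar\Psi_1-\ii b\bar\Psi_2},\\
f_2(z)&=\lambda+\varsigma^2\ip{\ii\Psi(z)}{b\bar\Psi_1+\ii\lambda\bar\Psi_2}=\lambda+\varsigma^2\ip{\Psi(z)}{\lambda\bar\Psi_2-\ii b\bar\Psi_1}.
\end{align*}
Both scores have the form (\ref{eq:f}). The map $\Psi$ has $n^{\cO(1)}$ coordinates. So by Lemma \ref{lem:form}, taking $\varsigma=n^{-c_0}$ for a large absolute constant $c_0$ gives $C=1$, $D=2$ and $w_z>0$.

Draw the keys at random. By Lemmas \ref{lem:nostat} and \ref{lem:hide}, with probability $1-o(1)$,
\[
\Res>\varsigma^2\zeta^{10}r_0=\varsigma^2\zeta^{10}\Lambda^{-\delta}/\sqrt2\ge N^{-\delta}(\ln N)^{-c}.
\]
By averaging, some fixed choice of keys gives this bound with probability at least $1/2$.
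\end{proof}

\subsection{Proof of Corollary \ref{cor:single}}

\begin{proof}
Start from the instance built for $\lambda=0$, and append two coordinates $\psi_{\mathrm c}$ and $\psi_{\mathrm a}$ to $\psi$. Put $a(x)=(1/4-\varsigma^2\|\Psi(x)\|^2)^{1/2}$. Add $\sqrt2\,a(\omega)\re\psi_{\mathrm c}$ to $V_\omega$, and add $\sqrt2\,a(z)\re\psi_{\mathrm a}$ to $w_z$.

Queries reveal no more than before. The coupling $\ip{w_z}{BV_\omega}$ is unchanged, while $\|V_\omega\|$ and $\|w_z\|$ are now constant. For a single pair of networks, the objective with any $\lambda$ therefore differs from the original objective by a constant. So the two residuals are equal.

It remains to check the assumptions. Since $\alpha=1/n$, all $r_j$ are at least $1/\sqrt2$. Differentiating (\ref{eq:grad}) then shows that the second derivatives of $\Psi$ are bounded by $n^{\cO(1)}$. After increasing $c_0$, the new networks satisfy Assumptions \ref{as:smooth} and \ref{as:bound} for the given $\lambda$, and $w_z>0$. The bound for $\delta=0$ now applies.
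\end{proof}

\section{Extension to Temporal Difference Learning}

\subsection{Proof of Theorem \ref{thm:td}}

\begin{proof}
Let $T$ be the Bellman operator of $\pi_0$, and let $G=I-T$. The score is $\ip{G(V)}{V_\omega}$. By Jensen's inequality and stationarity, $T$ is $\gamma$-Lipschitz in $L^2(\nu)$, and $\gamma=\cos(\pi\delta)$. The proof of Theorem \ref{thm:upper} used only this contraction property and the form of the scores as expectations over a transition. It applies unchanged with one player.

For the lower bound, use the chain of Section \ref{sec:embed} with $\varphi=\arccos(\gamma\rho)$. Then
\[
1-\gamma\rho e^{\ii\varphi}=\lambda-\ii b,\qquad\text{where }\lambda:=\sin^2\varphi\ \text{ and }\ b:=\sin\varphi\cos\varphi .
\]
Note that $\arctan(\lambda/b)=\varphi$. Build $\Psi$ with these values of $\lambda$ and $b$, and let $V_\omega=\varsigma\mathsf J\Psi(\omega)$. By (\ref{eq:B}), the score is $\varsigma^2\ip{\Psi(\omega)}{(\lambda-\ii b)\bar\Psi}$. This is $\varsigma^2$ times (\ref{eq:f}) with $p'=p$. The pair $(p,p)$ has residual $\sqrt2\,\Res(p)$, so Lemmas \ref{lem:nostat} and \ref{lem:hide} give the claim.
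\end{proof}

\end{document}
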